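# RELAXED OUTER PROJECTIONS AND THE PRICE OF IRREGULAR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the speed of the Flåm–Zowe scheme, which averages relaxed projections onto approximating halfspaces, for $m$ intersecting closed convex sets. Relaxations stay away from 0 and 2, and the approximations have a fixed quality. A sweep is a stretch of at most $p$ iterations in which every set collects a fixed amount of weight. The usual bound on the number of sweeps carries a factor $p$. We replace it by $1$ for $m\le3$, by $\log p$ for $m=4$, and by $p^{1-2/(m-2)}\log^2p$ for $m\ge5$. The constants depend on $m$ and the parameters of the scheme, but not on the dimension. Conversely, on suitable very ill-conditioned problems, exact periodic projections lose a factor of order $\log p$ with four sets in $\mathbb R^6$. In dimension at most $p$ they lose a positive power of $p$ with five sets, and $p^{1-O((\log m)/m)}$ with $m$ sets.

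*Key words:* Convex Feasibility Problem, Outer Projections, Almost Cyclic Control, Rate of Convergence, Lower Bounds.

## 1. Introduction.

Let $C_1,\dots,C_m$, $m\ge2$, be closed convex subsets of $\mathbb R^n$, or of a real Hilbert space, with nonempty intersection $C$. We consider the problem

(CF): Find a point of $C$.

Write $d_i(x)$ and $d(x)$ for the distances from $x$ to $C_i$ and to $C$, and put $f(x):=\max_i d_i(x)$. The problem is called *$\kappa$-regular* if

$$d(x)\le\kappa f(x)\quad\text{for all }x.\tag{1.1}$$

Flåm and Zowe [5] solve (CF) by averaging relaxed projections onto halfspaces that contain the sets. The weights may change at every step, and a set may be left out for long periods. They prove convergence in $\mathbb R^n$ when positive weights exceed a threshold and every set recurs. If $C$ has interior, they only need each set to receive infinite total weight. Related results are due to Aharoni and Censor [1] and to Bauschke and Borwein [2]. Following Goffin [6], Flåm and Zowe also warn that convergence is slow on flat problems, for which $\kappa$ is large.

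We ask what the freedom in the weights costs in speed. Suppose that every set is attended to in each *sweep* of $p$ iterations. During a sweep, $d^2$ drops by at least a multiple of the sum of the squared steps. To compare this sum with $f^2$, one bounds the distance travelled by the Cauchy–Schwarz inequality

$$\|y_p-y_0\|^2\le p\sum_{t=1}^p\|y_t-y_{t-1}\|^2.\tag{1.2}$$

It follows that $O(\kappa^2p)$ sweeps halve $d$. The general estimates known to us all lose at least this factor $p$; see [2], [9]. The same inequality lies behind the quasi-cyclic condition $\sum_j1/p_j=\infty$ of Tseng [14] for sweeps of varying lengths $p_j$.

We show that the factor $p$ is too large for every fixed $m$, but cannot be removed once $m\ge4$. For $p$ large, and $\kappa$ large in terms of $p$, the worst-case number of sweeps needed to halve $d$ is $\kappa^2$ times a factor with the following bounds.

| number of sets | factor at least of order | factor at most of order |
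|---|---|---|
| $m=2,3$ | $1$ | $1$ |
| $m=4$ | $\log p$ | $\log p$ |
| $m\ge5$ | $p^{\gamma_m}$ | $p^{1-2/(m-2)}\log^2p$ |

Here $\gamma_m>0$ for every $m\ge5$, and $1-\gamma_m=O((\log m)/m)$. Thus the price is bounded up to three sets, logarithmic for four, and polynomial from five on. Its exponent tends to 1 at a speed that is determined up to a factor $\log m$. The upper bounds hold for all $\kappa$, need no threshold on individual weights, and have a version without (1.1). The polynomial lower bounds use a dimension that grows with $p$.

Improvements of (1.2) have been studied for linear subspaces. Sakai [13] replaces $p$ by a constant when the subspaces recur with bounded gaps. Kirchheim, Kopecká and Müller [8] obtain, for any order, a constant depending on $m$ and on the dimension. The divergent products of Paszkiewicz [12], Kopecká and Müller [10], and Kopecká and Paszkiewicz [11] show that no dimension-free constant exists. We need to know how the constant grows with the number of steps.

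Two ideas are borrowed from [10]–[12] and from Hundal [7]. One is to turn a vector by many small steps. The other is to let two sets imitate a chain of sets by means of rapidly decreasing gaps. The special position of three sets is familiar from Bruck [3] and Dye and Reich [4]. The main new device is Lemma 8, which reduces the number of sets exponentially at little cost in the number of steps.

Section 2 states the algorithm. Section 3 proves the upper bounds. Section 4 builds slow instances from a path that is constructed in Section 5. Section 6 contains some remarks.

## 2. The algorithm.

At stage $k$ choose weights $\lambda_{ik}\ge0$ with $\sum_i\lambda_{ik}=1$. If $\lambda_{ik}>0$ and $x^k\notin C_i$, choose a closed halfspace $H_{ik}\supset C_i$ and put $w_{ik}:=P_{H_{ik}}x^k-x^k$, where $P$ denotes projection. Otherwise put $w_{ik}:=0$. The iteration is

$$x^{k+1}=x^k+\sum_{i=1}^m\lambda_{ik}\alpha_{ik}w_{ik},\qquad x^0\text{ arbitrary}.\tag{2.1}$$

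All choices may be adaptive, subject to three conditions with fixed $\alpha,\beta,\lambda\in(0,1]$.

ASSUMPTION (On weights). There are integers $0=k_0<k_1<\cdots$ such that
$$\sum_{k_{j-1}\le k<k_j}\lambda_{ik}\ge\lambda\quad\text{for all }i,j.$$
The stages $k_{j-1}\le k<k_j$ form *sweep* $j$, of length $p_j:=k_j-k_{j-1}$.

Such sweeps exist exactly when every set receives infinite total weight. Almost cyclic control with period $p$ gives $p_j=p$.

ASSUMPTION (On relaxation). $\alpha\le\alpha_{ik}\le2-\alpha$.

ASSUMPTION (On approximation). $\|w_{ik}\|\ge\beta d_i(x^k)$ whenever $\lambda_{ik}>0$.

We record two inequalities in which the reference point $z$ is arbitrary. Since $\langle y-P_{C_i}y,P_{C_i}y-z\rangle\ge-d_i(y)d_i(z)$, we have

$$\|P_{C_i}y-z\|^2\le\|y-z\|^2-d_i(y)^2+2d_i(y)d_i(z).\tag{2.2}$$

Likewise $\langle w_{ik},x^k-z\rangle\le-\|w_{ik}\|^2+\|w_{ik}\|d_i(z)$. Put $e_k:=\sum_i\lambda_{ik}\|w_{ik}\|^2$. Convexity of the squared norm and $\alpha_{ik}(2-\alpha_{ik})\ge\alpha$ give

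$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\alpha e_k+4\sum_i\lambda_{ik}\|w_{ik}\|d_i(z).\tag{2.3}$$

In particular, $\|x^k-z\|$ is nonincreasing for $z\in C$, and $\alpha e_k\le d(x^k)^2-d(x^{k+1})^2$.

## 3. Convergence.

Define
$$\Phi_m(p):=\begin{cases}1,&m\le3,\\ \log2p,&m=4,\\ p^{1-2/(m-2)}\log^22p,&m\ge5.\end{cases}$$

THEOREM 1. (*Rate of convergence*). *Under the assumptions of Section 2 there is a constant $M$, depending only on $m,\alpha,\beta,\lambda$, such that every sweep $j$ contains a stage $k$ with*

$$f(x^k)^2\le M\Phi_m(p_j)\,[\,d(x^{k_{j-1}})^2-d(x^{k_j})^2\,].\tag{3.1}$$

*Consequently, for every $J\ge1$,*

$$\min_{k<k_J}f(x^k)^2\le M\,d(x^0)^2\Big/\sum_{j=1}^J\Phi_m(p_j)^{-1}.\tag{3.2}$$

*If the problem is $\kappa$-regular and all $p_j\le p$, then $d(x^k)$ is at least halved in any $\lceil3M\kappa^2\Phi_m(p)\rceil$ consecutive sweeps.*

The proof rests on two lemmas. An *orbit* is a finite sequence $y_0,\dots,y_n$ in which each point is the exact projection of its predecessor onto some closed convex set. Its *energy* is $\sum_t\|y_t-y_{t-1}\|^2$. Let $D_m(N)$ be the least number $D\ge1$ such that $\|y_n-y_0\|^2$ is at most $D$ times the energy, for all orbits with at most $N$ steps that use at most $m$ sets. Clearly $D_0=D_1=1$.

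LEMMA 1. *There are constants $A_m$ such that*
$$D_2(N)\le A_2\log2N,\qquad D_m(N)\le A_mN^{1-2/m}\log^22N\quad(m\ge3).$$

PROOF. Take an orbit with at most $N$ steps and energy $E>0$. Suppose it is cut into blocks of consecutive steps, some of which are called *short*. Suppose also that, for certain numbers $u,v$, every short block of energy $e$ has total step length at most $u\sqrt e$ and starts within $v\sqrt e$ of all the sets. We claim that

$$\|y_n-y_0\|\le\big[6uvE(2+\log_2N)\big]^{1/2}+\sum_{b\text{ not short}}\operatorname{diam}b.\tag{3.3}$$

Group the blocks into phases, the first of which opens with the first short block. Let a phase open with a short block of energy $\eta$. If $\eta>E/N$, the next phase opens with the next short block of energy below $\eta/2$, if there is one. Otherwise the phase runs to the end. There are at most $2+\log_2N$ phases.

Let $z$ be the first point of a phase. By (2.2), a short block of energy $e$ in this phase raises the squared distance to $z$ by at most $2uv\sqrt{e\eta}$. Any other block raises the distance itself by at most its diameter. So the phase moves the point by at most $(2uv\sum\sqrt{e\eta})^{1/2}$ plus those diameters.

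In phases with $\eta>E/N$ we have $\sqrt{e\eta}\le\sqrt2\,e$. In the remaining phase, if there is one, $\sum\sqrt{e\eta}\le E$ by Cauchy–Schwarz. The sum of $\sqrt{e\eta}$ over all short blocks is therefore at most $3E$. Cauchy–Schwarz over the phases now gives (3.3).

For $m=2$, delete immediate repetitions of a set, which do not move the point. Every step after the first then starts in one set and ends in the other. Regard each such step as a short block, with $u=v=1$. Then (3.3) gives the first assertion.

For $m\ge3$ we use induction. Put $\gamma:=1-2/(m-1)$. Then $D_{m-1}(s)\le As^\gamma$ for $s\le N$, where $A=O(\log^22N)$. Cut the orbit each time all $m$ sets have been used since the previous cut. Apart from its last step, a block uses at most $m-1$ sets. A block with $s$ steps and energy $e$ thus has diameter at most $2(As^\gamma e)^{1/2}$.

Put $t:=N^{(m-1)/m}$. Call a block short if it uses all $m$ sets and has at most $t$ steps. We may take $u=\sqrt t$ and $v=2(At^\gamma)^{1/2}$, so that
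$$uv=2\sqrt A\,N^{1-2/m}.$$
All other blocks, except possibly the last, have more than $t$ steps. Their step counts therefore satisfy $\sum s^\gamma\le(N+t)t^{\gamma-1}\le2N^{1-2/m}$. By Cauchy–Schwarz their diameters sum to at most $2(2AN^{1-2/m}E)^{1/2}$. Insert these bounds in (3.3). ∎

The next lemma removes the weights, relaxations and approximations.

LEMMA 2. *Consider a sweep of length $p$, and let $e$ be the sum of its numbers $e_k$. There is an orbit with at most $mp$ steps that uses precisely the sets $C_1,\dots,C_m$ and has energy at most $M_1e$. Each of its points lies within $(M_1e)^{1/2}$ of some $x^k$ of the sweep. Here $M_1$ depends only on $m,\beta,\lambda$.*

PROOF. Keep the sequence $x^k$ and its weights fixed, and start a random orbit at the first iterate of the sweep. At stage $k$ go through $i=1,\dots,m$ and project onto $C_i$ with probability $\lambda_{ik}$, all decisions being independent. This leads from $y^k=z_0$ through $z_1,\dots,z_m=y^{k+1}$.

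Condition on the decisions before stage $k$. The expected energy of that stage is
$$G:=\sum_i\lambda_{ik}\,\mathbb E\,d_i(z_{i-1})^2.$$
Since $\mathbb E\|z_{i-1}-y^k\|^2\le mG$, we have $\sum_i\lambda_{ik}d_i(y^k)^2\le4mG$. Thus (2.3) yields
$$\|x^{k+1}-y^k\|^2\le\|x^k-y^k\|^2+8(me_kG)^{1/2}.$$
Also $\|x^{k+1}-x^k\|\le2\sqrt{e_k}$, whence $\sum_i\lambda_{ik}d_i(x^{k+1})^2\le(2+1/\beta)^2e_k$. Apply (2.2), with $z=x^{k+1}$, to each projection of the stage. With $B:=8\sqrt m+4+2/\beta$ we obtain
$$\mathbb E\|x^{k+1}-y^{k+1}\|^2-\|x^k-y^k\|^2\le-G+B(e_kG)^{1/2}\le-\tfrac12G+\tfrac12B^2e_k.$$
Hence
$$S_k:=\|x^k-y^k\|^2+\tfrac12(\text{energy before stage }k)+\tfrac12B^2\sum_{l\ge k}e_l,$$
with $l$ restricted to the sweep, is a nonnegative supermartingale that starts at $B^2e/2$.

All sets are used with probability at least $\rho:=(1-\exp(-\lambda))^m$. By the maximal inequality, $\max_kS_k$ exceeds $B^2e/\rho$ with probability at most $\rho/2$. So some outcome uses all sets and has $\max_kS_k\le B^2e/\rho$. Every point of that orbit is at most $m$ steps away from some $y^k$ of the sweep, and the assertion follows. ∎

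PROOF OF THEOREM 1. Apply Lemma 2 to sweep $j$. In the resulting orbit choose a shortest stretch of consecutive steps that uses all $m$ sets. Its first and last sets occur in it only once, so the steps in between use only $m-2$ sets. The point $z$ produced by the first step therefore satisfies
$$f(z)\le2\,[D_{m-2}(mp_j)M_1e]^{1/2}.$$
Now $f$ is 1-Lipschitz, and $\alpha e\le d(x^{k_{j-1}})^2-d(x^{k_j})^2$. Lemmas 1 and 2 give (3.1). Divide by $\Phi_m(p_j)$ and sum to get (3.2).

Under (1.1), the left side of (3.1) is at least $d(x^{k_j})^2/\kappa^2$. So each sweep divides $d^2$ by at least $1+1/(M\kappa^2\Phi_m(p))$, which proves the last assertion. ∎

Recall that the sets are *boundedly regular* if $f\to0$ implies $d\to0$ along bounded sequences.

COROLLARY. *Under the assumptions of Section 2, suppose the sets are boundedly regular and $\sum_j1/\Phi_m(p_j)=\infty$. Then $x^k$ converges in norm to a point of $C$.*

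PROOF. By (3.2), $\inf_kf(x^k)=0$. Since $x^k$ is bounded and $d(x^k)$ is nonincreasing, $d(x^k)\to0$. Finally, $\|x^l-x^k\|\le2d(x^k)$ for $l\ge k$. ∎

The quasi-cyclic condition admits $p_j\approx j^s$ only for $s\le1$. The corollary admits every $s<(m-2)/(m-4)$ when $m\ge5$, and exponential growth when $m=4$.

## 4. Slow instances.

Two lines that meet at a small angle show that Theorem 1 is sharp for $m\le3$. We turn to larger $m$.

THEOREM 2. (*Lower bounds*). *There is an absolute constant $c>0$ with the following property. Put $\Psi_4(p):=c\log p$, and for $m\ge5$ put*
$$\Psi_m(p):=p^{\gamma_m},\qquad\gamma_m:=\max\Big\{c,\;1-\frac{\log m}{cm}\Big\}.$$
*Let $m\ge4$, $p\ge p_0(m)$ and $\kappa\ge\kappa_0(m,p)$. Then there are a $\kappa$-regular problem with $m$ polytopes in $\mathbb R^n$, a $p$-periodic order that contains every set, and a point $x^0\notin C$, such that successive exact projections in this order satisfy*
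$$d(x^k)\ge d(x^0)/2\qquad\text{for all }k\le p\lfloor\kappa^2\Psi_m(p)\rfloor.$$
*One can take $n\le p$, and $n=6$ if $m=4$.*

These iterates also satisfy $f(x^k)\ge d(x^0)/2\kappa$. So the lower bounds apply to (3.2) as well.

Fix an equilateral triangle with unit sides, centred at the origin of a plane. Consider a closed path $z_0,z_1,\dots,z_N=z_0$ in a Euclidean space containing that plane. Let each step $\Delta_u:=z_u-z_{u-1}$, and with it the point $z_u$, carry a *label*. We call the path a *circuit* if for each side of the triangle some label occurs whose points all project orthogonally into that side. The *defect* of step $u$ is
$$\varepsilon_u:=\max\{\langle\Delta_u,z_u-z_v\rangle:\ v\text{ has the same label as }u\}\ge0.$$
The *cost* of the circuit is $\sum_u(\|\Delta_u\|^2+\varepsilon_u)$.

LEMMA 3. *Suppose there is a circuit in $\mathbb R^{n-1}$ with at most $m$ labels, at most $p-m$ steps, and cost at most $\delta$. Then for all large $\kappa$ there is an instance as in Theorem 2, in dimension $n$, with $1/(256\delta)$ in place of $\Psi_m(p)$. There is also one in dimension at most $p$.*

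PROOF. Put $L:=\kappa/4$ and lift the path to a sphere by $Z_u:=(z_u,(L^2-\|z_u\|^2)^{1/2})$. For each label take the convex hull of $0$ and of the points $Z_u$ with that label. If there are fewer than $m$ labels, add copies of the set used last. Follow the order of the labels, and fill the period up to length $p$ with that last set and its copies. These extra projections move nothing.

Let $\nu_1,\nu_2,\nu_3$ be the outer unit normals of the triangle. They sum to zero, and the inradius is $\rho=1/\sqrt{12}$. Any point $X$ is within $f(X)$ of a point of the set belonging to side $s$. That point has the form $t_sV_s$, with $t_s\ge0$, $\|V_s\|\le L$ and $\langle\nu_s,V_s\rangle=\rho$. Hence
$$0=\sum_s\langle\nu_s,X\rangle\ge\rho\sum_st_s-3f(X).$$
Some $t_s$ is thus at most $f(X)/\rho$, and $\|X\|\le(1+L/\rho)f(X)\le\kappa f(X)$ for $L\ge2$. So $C=\{0\}$ and the problem is $\kappa$-regular.

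Put $\Delta_u':=Z_u-Z_{u-1}$, and let $\varepsilon'_u$ be the maximum of $\langle\Delta'_u,Z_u-Y\rangle$ over $Y$ in the set of step $u$. At $Y=0$ the value is $\|\Delta'_u\|^2/2$. Differences of last coordinates tend to zero as $L\to\infty$. Hence $\sum_u\varepsilon'_u\le2\delta$ for large $L$.

If $Y'$ is the projection of $Y$ onto the set of step $u$, then $\langle Y-Y',Y'-Z_u\rangle\ge0$. Consequently
$$\|Y-Z_{u-1}\|^2=\|(Y'-Z_u)+(Y-Y'+\Delta'_u)\|^2\ge\|Y'-Z_u\|^2-2\varepsilon'_u.$$
Start at $x^0=Z_0$. During the first $j$ periods the iterates stay within $(4\delta j)^{1/2}$ of the lifted path. Their norms are therefore at least $L/2$ as long as $j\le L^2/(16\delta)$. Restriction to the span of the $Z_u$ gives dimension at most $p$. ∎

It remains to find cheap circuits.

LEMMA 4. *For each integer $J\ge1$ there is a circuit in $\mathbb R^5$ with four labels, at most $9\cdot16^J$ steps, and cost at most $14/J$.*

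PROOF. Adjoin orthonormal vectors $g_1,g_2,g_3$ to the plane. The labels are $A,1,2,3$. We go round the triangle, following side $s$ in its unit direction $\tau_s$ with the offset $2^{-J}\sum_{s'\ne s}g_{s'}$. A first step, labelled $s$, changes the previous offset to this one.

Divide the side into $J$ equal segments, numbered $a=J+1,\dots,2J$, and put $\sigma_a:=2^{-a}/J$. Traverse segment $a$ by $4^a$ repetitions of the two steps
$$J\sigma_a^2\tau_s+\sigma_ag_s\quad(\text{label }A),\qquad-\sigma_ag_s\quad(\text{label }s).$$
Steps labelled $s$ are orthogonal to the plane, and all points labelled $s$ have the same offset. These steps have defect zero.

For an $A$-step $u$ in segment $a$ and an $A$-point $z_v$, the number $\langle\Delta_u,z_u-z_v\rangle$ is at most

- $(t+1)\sigma_a^2+(1-2^t)\sigma_a^2$, if $z_v$ belongs to segment $a-t$ of the same side, $t\ge0$;
- $\sigma_a^2$, if $z_v$ belongs to a later segment of that side;
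- $J\sigma_a^2+\sigma_a(\sigma_a-2^{-J})$, if $z_v$ belongs to another side.

None of these exceeds $\sigma_a^2$. Each pair of steps thus costs at most $4\sigma_a^2$, and each segment at most $4/J^2$. The total is at most $12/J+6\cdot4^{-J}\le14/J$. ∎

The next lemma is proved in Section 5.

LEMMA 5. *There is $K_0$ such that the following holds for all integers $K\ge K_0$ and $N\ge N_0(K)$, with $\theta:=N^{-1+5/K}$. There is a circuit with at most $3N$ steps and at most $600K\log_2K$ labels. Every step has length at most $\theta$ and projects into one side of the triangle. Moreover,*

$$\langle\Delta_u,x-y\rangle\le\theta^2\tag{4.1}$$

*whenever $x$ lies on step $u$ and $y$ lies on a step with the same label. In particular, the cost is at most $6N^{-1+10/K}$.*

LEMMA 6. *There is $\gamma>0$ such that for all large $p$ some circuit has five labels, at most $p$ steps, and cost at most $p^{-\gamma}$.*

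PROOF. Fix $K\ge\max\{K_0,20\}$ and take the circuit of Lemma 5. Number its labels within $1,\dots,T$, where $T$ does not depend on $N$. Put $Q:=3N\ge T$. This bounds both the number of steps and the diameter.

*First we pass to two ordered families of labels.* Adjoin a unit vector $g$, and call the coordinate along it the height. Put $\eta:=Q^{-1}$, $\sigma:=Q^{-4}$ and $W:=Q^6$. Replace a step $\Delta$ with label $a$ as follows. Move along $g$ to height $\eta a$ in one step, with letter $A$ and rank $0$. Then repeat $W$ times the pair
$$\frac{\Delta}{2W}+\sigma g\quad(\text{letter }A,\text{ rank }a),\qquad\frac{\Delta}{2W}-\sigma g\quad(\text{letter }B,\text{ rank }T+1-a).$$
Choose the initial height so that the path closes.

For a new step $u$, let $\zeta_u$ be the maximum of $\langle\Delta_u,x-y\rangle$, where $x$ lies on $u$, and $y$ lies on a step with the same letter and at least the same rank. Note that $\zeta_u\ge\|\Delta_u\|^2$.

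For rank $0$ we have $\zeta_u\le T^2\eta^2$. For positive rank, comparison with the same rank gives at most $\theta^2/(2W)+\sigma^2$, by (4.1). Comparison with a higher rank gives at most $Q/(2W)+\sigma(\sigma-\eta)\le\sigma^2$. Hence
$$\sum_u\zeta_u\le Q\theta^2+(2+T^2)/Q=O(N^{-1/2}).$$

*Next we remove the ranks.* The present path has steps of length at most 1, and $S:=3Q^7$ bounds its number of steps and its diameter. Adjoin another unit vector $g'$, and put $\sigma_a:=S^{-3a-1}$ and $W_a:=S^{6a}$. Replace a step $\Delta_u$ of rank $a$, lying over side $s$, by $W_a$ repetitions of
$$\Delta_u/W_a+\sigma_ag'\quad(\text{labelled by the letter of }u),\qquad-\sigma_ag'\quad(\text{label }s).$$
The result is a circuit with labels $A,B,1,2,3$. Steps labelled $s$ have defect zero.

For the other steps, comparison with points from ranks $a'\ge a$ gives at most $\zeta_u/W_a+\sigma_a^2$. Comparison with ranks $a'<a$ gives at most $S/W_a+\sigma_a^2-\sigma_a\sigma_{a-1}=\sigma_a^2$. Since $W_a\sigma_a^2=S^{-2}$, the cost is at most $2\sum_u\zeta_u+3/S=O(N^{-1/2})$. There are at most $2S^{6T+1}$ steps. Take $N$ to be the integer part of a sufficiently small fixed power of $p$. ∎

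PROOF OF THEOREM 2. We apply Lemma 3. For $m=4$, use Lemma 4 with $J$ of order $\log p$. For every $m\ge5$, Lemma 6, with $p-m$ in place of $p$, gives a fixed positive exponent. For large $m$, use Lemma 5 with $N=\lfloor(p-m)/3\rfloor$ and the largest $K$ such that $600K\log_2K\le m$. This gives the exponent $1-10/K=1-O((\log m)/m)$. Constant factors are absorbed by taking $c$ small and $p_0(m)$ large. ∎

## 5. Fine paths with few labels.

For steps $u,v$ of a path, with midpoints $\mu_u,\mu_v$, put
$$\chi(u,v):=\langle\Delta_u,\mu_u-\mu_v\rangle.$$
A *refiner* consists of a *ratio* $\theta\in(0,1]$, labels $\ell_1,\dots,\ell_n$, and *shares* $\omega_1,\dots,\omega_n\in[0,\theta]$ with sum 1. It is required to have the following property. Take any $h>0$ and any path, in a Euclidean space $E$, whose steps have length at most $h$. Then each step $u$ can be replaced by consecutive steps $u1,\dots,un$, joining the same two points in a Euclidean space $E'\supset E$, so that

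(R1) $\|\Delta_{us}\|\le\theta h$, and the projection of $\Delta_{us}$ onto $E$ is $\omega_s\Delta_u$;

(R2) $\chi(us,vt)\le\omega_s\chi(u,v)$ for all $u,v$, whenever $\ell_s=\ell_t$.

Note that $n\theta\ge1$, and that $\|\mu_{us}-\mu_u\|\le n\theta h/2$. We want $\theta$ close to $1/n$ with few distinct labels.

THEOREM 3. *There is $K_0$ such that, for all integers $K\ge K_0$ and $N\ge N_0(K)$, some refiner has at most $N$ steps, at most $200K\log_2K$ labels, and ratio at most $N^{-1+5/K}$.*

LEMMA 7. *For each integer $W\ge2$ there are two refiners with $W$ steps and shares at most $\pi/(2W)$. The* arc *has $W$ labels and ratio $\pi/(2W)$. The* zigzag *has two labels and ratio 1.*

PROOF. For $s=0,\dots,W$ put $\varphi_s:=s\pi/W$ for the arc, and $\varphi_s:=(-1)^ss\pi/W$ for the zigzag. Replace step $u$ by the path through the points
$$\big(\mu_u-\tfrac12\cos\varphi_s\,\Delta_u,\ \tfrac12\sin\varphi_s\,\Delta_u\big)\in E\times E.$$
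Write $\psi_s:=(\varphi_s+\varphi_{s-1})/2$ and $\xi_s:=(\varphi_s-\varphi_{s-1})/2$. Then
$$\Delta_{us}=\sin\xi_s\,(\sin\psi_s\,\Delta_u,\ \cos\psi_s\,\Delta_u),$$
$$\mu_{vt}-(\mu_v,0)=\tfrac12\cos\xi_t\,(-\cos\psi_t\,\Delta_v,\ \sin\psi_t\,\Delta_v).$$
These vectors are orthogonal when $\psi_s=\psi_t$. So (R2) holds with equality if $\psi_s$ is used as the label. For the zigzag, $\psi_s=\pm\pi/(2W)$. In both cases $\omega_s=(\cos\varphi_{s-1}-\cos\varphi_s)/2\in[0,\pi/(2W)]$, and (R1) is read off from the formula for $\Delta_{us}$. ∎

Applying a refiner with $T$ labels $q$ times gives ratio $\theta^q$, but $T^q$ labels. The next lemma stores these labels in the position of the path instead. A single zigzag then serves all $q$ levels.

LEMMA 8. *Let $q\ge2$, $r\ge1$ and $n\ge(3qr)^{q+3}$ be integers. Let $\mathcal R$ be a refiner with ratio $\theta\le1/2$, at most $n$ steps, and at most $2^r/(2r+1)$ labels. Then there is a refiner with ratio $\theta^{q-1}$, at most $n^{q+2}$ steps, and at most $7qr$ labels.*

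PROOF. *Construction.* Let $X_0$ be a path with steps of length at most $h$, and put $h_j:=\theta^jh$. We form paths $Y_1,X_1,\dots,Y_q,X_q$, where $Y_j$ and $X_j$ have steps of length at most $h_j$. Each step of $X_j$ has one of $2r+1$ *roles*. All steps of $X_0$ have the role $*$.

The path $Y_j$ results from applying $\mathcal R$ to $X_{j-1}$. The *code* $b\in\{0,1\}^r$ of a step of $Y_j$ records, by a fixed injective rule, its $\mathcal R$-label and the role of its parent. Adjoin $2r$ new orthonormal vectors $g_{j,a,0},g_{j,a,1}$, $a=1,\dots,r$. The *tags* of a step with code $b$ are the $r$ vectors $g_{j,a,b_a}$. To obtain $X_j$, replace each step $\Delta$ of $Y_j$ by
$$h_jg_{j,1,b_1},\ \dots,\ h_jg_{j,r,b_r},\quad\Delta,\quad-h_jg_{j,1,b_1},\ \dots,\ -h_jg_{j,r,b_r}.$$
The middle step has role $*$. The steps $\pm h_jg_{j,a,b_a}$ have role $(a,b_a)$.

Let $Z$ result from $X_q$ by the zigzag with $W:=8nq^2r^2$ steps. Through its ancestors, a step $u$ of $Z$ has a code and a role at each level $1,\dots,q$. Let $j(u)$ be the last level at which its role is not $*$, with $j(u)=0$ if there is none. Let $F(u)$ be the set of its tags at the levels above $j(u)$.

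Each path projects onto the space of any earlier one as a subdivision of that earlier path, possibly with pauses. For a tag $g$ of level $j$, it follows that:

(T) The coordinate along $g$ lies in $[0,h_j]$ on all of $Z$. It equals $h_j$ on all of step $u$ if $g\in F(u)$. It vanishes on step $v$ if $g$ is not among the tags of $v$.

Finally, put $\sigma:=h_q/(qr)$ and replace each step $u$ of $Z$ by

- one step $\sigma g/2$, labelled $(g,+)$, for each $g\in F(u)$;
- the *main step* $\Delta_u-\sigma\sum_{g\in F(u)}g$, labelled by the zigzag label of $u$ together with its role at level $q$;
- one step $\sigma g/2$, labelled $(g,-)$, for each $g\in F(u)$.

The resulting labels and shares do not depend on $X_0$. There are at most $4qr+2(2r+1)\le7qr$ labels. Each step of $X_0$ has become at most
$$(n(2r+1))^q\,W\,(2qr+1)\le n^{q+2}$$
steps, of length at most $2h_q\le\theta^{q-1}h$. The shares are at most $\theta^q$. So (R1) holds.

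Steps labelled $(g,\pm)$ have share zero. By (T), their midpoints all have the coordinate $h_j\pm\sigma/4$ along $g$, so $\chi=0$ for any two with the same label. It remains to verify (R2) for main steps.

*The excess.* For steps $u,v$ of any of our paths, with ancestors $u_0,v_0$ in $X_0$, define
$$\operatorname{ex}(u,v):=\chi(u,v)-\omega(u)\chi(u_0,v_0).$$
Here $\omega(u)$ is the share of $u$ relative to $u_0$, that is, the product of the shares along its ancestry, an inserted step counting as zero. Three facts follow from the construction.

(a) When a refiner is applied, two steps with the same label have excess at most $\omega_s$ times that of their parents. This is (R2).

(b) Two steps of $X_j$ with role $*$ have the same excess as their parents, because the new tags are orthogonal to both steps.

(c) Two steps of $X_j$ with the same role, other than $*$, have excess zero. Indeed, their shares vanish, and both midpoints have the coordinate $h_j/2$ along their common direction.

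Now let $u,v$ be steps of $Z$ with the same zigzag label and the same role at level $q$. Write $u_l,v_l$ for their ancestors in $X_l$, and put $j:=j(u)$. The main steps have the same midpoints as $u$ and $v$. We must therefore show that

$$\operatorname{ex}(u,v)\le\sigma\sum_{g\in F(u)}\langle g,\mu_u-\mu_v\rangle.\tag{5.1}$$

By (T), every term on the right is nonnegative.

*Case 1: the codes of $u$ and $v$ agree at all levels above $j$.* Then their roles agree at the levels $j,\dots,q$. We have $\operatorname{ex}(u_j,v_j)=0$, by (c) if $j\ge1$ and by definition if $j=0$. Repeated use of (a) and (b) gives $\operatorname{ex}(u,v)\le0$.

*Case 2: there is a first level $i>j$ at which the codes differ.* Some $g\in F(u)$ of level $i$ is then not a tag of $v$. By (T), the right side of (5.1) is at least $\sigma h_i$. We first check that

$$\operatorname{ex}(u_{i-1},v_{i-1})\le h_{i-1}^2/2.\tag{5.2}$$

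For $i=1$ the left side is zero. For $i-1=j\ge1$, the step $u_j$ has share zero and equals $\pm h_jg$ for a tag $g$. The two midpoints differ by at most $h_j/2$ along $g$, which gives (5.2).

For $i-1>j$, the argument of Case 1 shows that the ancestors in $Y_{i-1}$ have excess at most zero. The step $u_{i-1}$ has role $*$. The midpoint of $v_{i-1}$ projects, in the space of $Y_{i-1}$, to within $h_{i-1}/2$ of its parent's midpoint. Again (5.2) follows.

The step $u_q$ projects onto the space of $X_{i-1}$ as $\omega'\Delta_{u_{i-1}}$, where $\omega'\in[0,h_q/h_{i-1}]$ is its relative share. Hence
$$\operatorname{ex}(u_q,v_q)=\omega'\operatorname{ex}(u_{i-1},v_{i-1})+\langle\Delta_{u_q},(\mu_{u_q}-\mu_{u_{i-1}})-(\mu_{v_q}-\mu_{v_{i-1}})\rangle.$$
From $X_{l-1}$ to $X_l$ a midpoint moves by at most $(n/2+1/2+r)h_l\le2nrh_l$. Also $h_{i-1}\le nh_i$. Therefore
$$\operatorname{ex}(u_q,v_q)\le\tfrac12nh_qh_i+4qnr\,h_qh_i\le5qnr\,h_qh_i.$$
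Fact (a), applied to the zigzag, gives
$$\operatorname{ex}(u,v)\le\frac{\pi}{2W}\,5qnr\,h_qh_i\le\sigma h_i.$$
This proves (5.1). ∎

PROOF OF THEOREM 3. Put
$$q_j:=2^jK,\qquad n_0:=N,\qquad n_j:=\lfloor n_{j-1}^{1/(q_j+2)}\rfloor.$$
Let $J$ be the last index with $n_J\ge2^{q_J^2}$. For large $N$ we have $J\ge2$. For $1\le j\le J$ we have $n_j\ge2^{q_j^2}$, and so
$$n_j^{q_j+2}\le n_{j-1}\le(2n_j)^{q_j+2}\le n_j^{q_j+3}.$$
The choice of $J$ also gives
$$n_J\le(n_{J+1}+1)^{2q_J+2}\le2^{4q_J^2(2q_J+2)}\le2^{q_J^4}.$$

Let $\mathcal R_J$ be the arc with $n_J$ steps. For $j=J,\dots,1$, obtain $\mathcal R_{j-1}$ from $\mathcal R_j$ by Lemma 8, with $q=q_j$, $n=n_j$ and $r=r_j$, where
$$r_J:=2q_J^4,\qquad r_j:=\lceil7\log_2q_j\rceil\quad(j<J).$$
The hypotheses hold once $K_0$ is large. First, $r_j\le2q_j^4$ gives $(3q_jr_j)^{q_j+3}\le2^{q_j^2}\le n_j$. Second, $\mathcal R_J$ has $n_J\le2^{r_J}/(2r_J+1)$ labels. Third, for $1\le j<J$, the number of labels of $\mathcal R_j$ is at most $7q_{j+1}r_{j+1}\le q_j^6\le2^{r_j}/(2r_j+1)$.

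The refiner $\mathcal R_0$ has at most $N$ steps and at most $7q_1r_1\le200K\log_2K$ labels. The ratio of $\mathcal R_J$ is at most $2/n_J\le n_J^{-(1-1/K)}$. That of $\mathcal R_0$ is obtained by raising it to the power $\prod_j(q_j-1)$. On the other hand, $\log N\le\log n_J\prod_j(q_j+3)$. The assertion follows from
$$\Big(1-\frac1K\Big)\prod_{j=1}^J\frac{q_j-1}{q_j+3}\ge1-\frac1K-\sum_{j\ge1}\frac4{q_j}=1-\frac5K.\qquad∎$$

PROOF OF LEMMA 5. Apply the refiner of Theorem 3, with $h=1$, to the path formed by the three sides of the triangle. Label each new step by its side together with its refiner label. By (R1) every step projects into its side. By (R2), $\chi(u,v)\le0$ for steps with equal labels. Points on a step are within $\theta/2$ of its midpoint, so (4.1) holds. ∎

## 6. Concluding remarks.

The slow instances use exact, unrelaxed projections, one at a time. The upper bounds cover all of (2.1), and Lemma 2 shows that the passage to outer approximations, relaxations and weighted averages affects them only through a constant. The dependence on $p$ thus comes from the order in which the sets receive attention.

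The proof of Theorem 1 gives the halving time $O(\kappa^2D_{m-2}(mp))$. Comparison with Theorem 2 therefore bounds the displacement constants from below. Thus $D_2(N)$ has exact order $\log N$. For $m\ge3$ and large $N$,
$$N^{\gamma_{m+2}-o(1)}\le D_m(N)\le N^{1-2/m+o(1)}.$$
In particular, projections onto three suitably chosen convex sets can carry a point over a unit distance with energy at most $\varepsilon$, in a number of steps polynomial in $1/\varepsilon$.

Several questions are not settled here. We have not found the exact exponent for any $m\ge5$, and a factor $\log m$ separates our bounds on its distance from 1. Theorem 2 concerns the first halving of the distance, for $\kappa$ large in terms of $p$; it says nothing about the eventual asymptotic rate on the same instance. Finally, the instances are polytopes, and we have proved no corresponding lower bounds for systems of linear equations.
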